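# One Variable, Two Schedules: A Short Proof of Optimal Power Control for Private Over-the-Air Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pAirZero* and *Sign-pAirZero* algorithms of Cai et al. fine-tune a language model over a noisy wireless channel under a privacy budget. Their main theoretical result is a closed-form optimal schedule of transmit power and artificial noise, derived from eight Karush–Kuhn–Tucker (KKT) relations. We give a three-step proof that covers both algorithms, with one variable per round and a single multiplier. It includes the claims on uniqueness, non-uniqueness and minimum power. The printed statements need corrections, which we justify by examples, and we prove the corrected result for all parameter values. We also give a short proof of the analog optimality gap bound. Its printed form is false in general, but the corrected form leads to the same schedule.

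**Index Terms:** Over-the-air computation, differential privacy, zeroth-order optimization, power control, water-filling.

## I. Introduction

In over-the-air federated learning, receiver noise both protects the clients' data and slows down training. A designer must therefore decide how to spend a fixed privacy budget over the training rounds. Cai et al. [1] study this question for zeroth-order (ZO) fine-tuning, in which each client sends one scalar or one sign per round. Their analysis culminates in a closed-form optimal schedule, stated for analog transmission in [1, Thm. 3] and for sign transmission in [1, Thm. 4].

The proof in [1, App. E] treats the sign case, and the analog case is omitted as similar. Three features make it laborious:

- **Coupled Variables:** The gain and the artificial noise are replaced by two new variables per round, which remain coupled in the constraints.
- **Many Multipliers:** Three families of multipliers give eight KKT relations, which are then reduced to a quadratic equation.
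- **Missing Convexity:** The reformulated objective is concave in the noise variance, so the KKT relations do not by themselves certify a minimum.

All three disappear in terms of the *precision* of a round, which is the reciprocal of its normalized noise variance. The privacy cost is linear in the precision, the power constraints reduce to an upper limit on it, and the two objectives take the same form.

This paper contributes the following:

- **One Proof for Both Schedules:** Theorem 2 determines every optimal solution of both problems. Its proof uses only the intermediate value theorem and the sign of one derivative.
- **A Short Convergence Proof:** Theorem 1 corrects [1, Thm. 1] and justifies the analog objective. The two proofs are independent.
- **Necessary Corrections:** We list each departure from the printed statements and give counterexamples to the printed versions.

Section II reviews earlier work, and Section III fixes the model. Section IV bounds the optimality gap, and Section V solves the power control problems. Section VI gives the counterexamples, and Section VII concludes. The proofs are in the Appendix.

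## II. Related Works

### A. Private Wireless Learning

The closest predecessor of [1] is Liu and Simeone [2]. For first-order learning, they convert a problem of the form (P1) below into a convex program and solve it in closed form. The analog schedule, the correct form of its threshold, and the conclusion that artificial noise is unnecessary are theirs. Koda et al. [3] also obtain privacy by lowering the transmit power. Hong, Wang and Zhou [4] derive a geometric noise schedule in the absence of power limits.

### B. Separable Resource Allocation

Minimizing a Lagrangian term by term to certify optimality is a classical idea, stated in general by Everett [5]. Water-filling with upper and lower limits is also standard; see D'Amico, Sanguinetti and Palomar [6]. We claim neither idea. Our simplification is the reduction of both problems in [1] to one elementary instance, which we then solve directly.

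### C. Zeroth-Order Convergence

The effective rank assumption comes from Malladi et al. [7], whose moment computation is imported in [1]. Akiyama [8] proves dimension-free rates under a pointwise bound on the trace norm of the Hessian. That proof uses Gaussian integration by parts, an orthogonal splitting of the Gaussian direction, the Poincaré inequality and a Bochner identity. It also covers finite-difference bias, which we do not. Our proof of Theorem 1 needs only the first two of these tools.

## III. System Model

### A. Learning Model

A server and $K$ clients minimize $F=\frac1K\sum_k F_k$ on $\mathbb R^d$ over $T$ rounds. In round $t$ they share a direction $z_t\sim\mathcal N(0,I_d)$. Client $k$ computes the derivative $p_{k,t}$ of its mini-batch loss at $w_{t-1}$ along $z_t$. As in the convergence proof of [1], we identify the central difference with this derivative and do not model clipping. Thus $\frac1K\sum_k p_{k,t}=z_t^\top g_t$, where $g_t$ is the averaged mini-batch gradient.

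### B. Communication Model

Client $k$ adds Gaussian noise of variance $\sigma_{k,t}^2$ to its payload, which is $p_{k,t}$ in *pAirZero* and $\operatorname{sign}p_{k,t}$ in *Sign-pAirZero*. It scales the result by $c_t/h_{k,t}$, where $h_{k,t}>0$ is its channel gain. The receiver adds Gaussian noise of variance $N_0>0$, and all noises are independent. Define the normalized variance and the **precision** by

$$
v_t=\sum_k\sigma_{k,t}^2+\frac{N_0}{c_t^2},\qquad
x_t=\frac1{v_t}=\frac{c_t^2}{N_0+c_t^2\sum_k\sigma_{k,t}^2}. \tag{1}
$$

The analog update is

$$
w_t=w_{t-1}-\eta\,(z_t^\top g_t+\xi_t)\,z_t,\qquad
\xi_t\sim\mathcal N(0,\nu_t),\quad \nu_t=v_t/K^2. \tag{2}
$$

Given the past, $g_t$, $z_t$ and $\xi_t$ are independent.

## IV. Convergence and Optimality Gap Analysis

Write $G_t=F(w_t)-F^*$, where $F^*$ is the minimum of $F$. The following assumptions are those used in the proof of [1, Thm. 1], with the third one weakened.

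**Assumption 1 (Smoothness).** $F$ is twice differentiable and $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Polyak–Łojasiewicz inequality).** $\|\nabla F\|^2\ge 2M(F-F^*)$, where $0<M\le L$.

**Assumption 3 (Pointwise effective rank).** For each $w$ there is a matrix $H_w\succeq0$ with $\nabla^2F(w)\preceq H_w$ and $\operatorname{tr}H_w\le Lr$.

**Assumption 4 (Batch gradients).** Given the past, $g_t$ has mean $\nabla F(w_{t-1})$ and $\mathbb E\|g_t\|^2\le\|\nabla F(w_{t-1})\|^2+S/b$, where $b$ is the batch size.

The inequality $M\le L$ is automatic for nonconstant $F$. In [1] and [7], $H_w$ must dominate the Hessian on a whole ball around $w$.

**Theorem 1 (Optimality Gap of *pAirZero*).** *Under Assumptions 1–4, let all $c_t>0$, let $0<\eta\le 1/(L(r+3))$, and put $A=1-M\eta$. Then*

$$
\mathbb E G_T\le A^TG_0+\frac{L\eta^2}{2}\sum_{t=1}^T A^{T-t}\Big((r+3)\frac Sb+(r+1)\nu_t\Big). \tag{3}
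$$

*Proof.* See Appendix A. ∎

**Remark 1 (The printed bound).** In [1, Thm. 1], the bracket in (3) is replaced by the product $O_r\nu_tS/b$, where $O_r=d(r+2)/(d+2)$. Section VI-A shows that this can fail for every $\eta>0$.

The printed bound does follow from (3) when $d\ge2$, $S/b\ge4$ and all $\nu_t\ge4$. Indeed, the bracket is then at most $\frac{r+2}{2}\nu_tS/b\le O_r\nu_tS/b$. The step sizes allowed in [1] are also covered, since $O_r(1+\nu_t)\ge r+3$.

Both bounds depend on the schedule only through $\sum_tA^{-t}v_t$, so they lead to the same design problem.

## V. Minimizing the Optimality Gap via Power Control

### A. Power Allocation Problems

Let $P>0$ be the power limit and $R=R_{\mathsf{dp}}(\epsilon,\delta)>0$ the privacy budget. Let $\gamma_{k,t}>0$ bound the payload of client $k$, and put $\gamma_t=\max_k\gamma_{k,t}$. A schedule $c_t\ge0$, $\sigma_{k,t}\ge0$ is *feasible* if

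$$
\sum_t 2\gamma_t^2x_t\le R, \tag{C1}
$$

$$
P_{k,t}:=\frac{c_t^2}{h_{k,t}^2}\big(\gamma_{k,t}^2+d\sigma_{k,t}^2\big)\le P\quad\text{for all }k,t. \tag{C2}
$$

For contraction factors $A,\tilde A>0$, the two problems are to minimize, over feasible schedules,

$$
\sum_tA^{-t}v_t, \tag{P1}
$$

$$
\sum_t\tilde A^{-t}\frac{B_1+v_t}{B_1+B_2+v_t},\qquad\text{with all }\gamma_{k,t}=1. \tag{P2}
$$

A round with $c_t=0$ is *silent*. It has $x_t=0$ and incurs the limiting cost, which is $+\infty$ in (P1) and $\tilde A^{-t}$ in (P2).

The fraction in (P2) is the upper bound on the squared sign-error probability that is minimized in [1, App. E]. The bound [1, eq. (26)] corresponds to $B_1=4Ke_0(1-e_0)$ and $B_2=K^2(1-2e_0)^2$, where $e_0\in(0,\frac12)$ bounds each client's error probability. That appendix interchanges the two constants and omits the square on $1-2e_0$. We allow arbitrary $B_1,B_2>0$, which covers both versions.

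We take these problems as given. The privacy lemmas and the sign convergence bound that motivate them in [1] are neither used nor reproved here.

### B. Closed-Form Solution

Set

$$
(\beta,a_t)=
\begin{cases}
\big(0,\ A^{-t}\big)&\text{for (P1)},\\[4pt]
\Big(\dfrac1{B_1+B_2},\ \dfrac{\tilde A^{-t}B_2^2}{(B_1+B_2)^2}\Big)&\text{for (P2)}.
\end{cases}
$$

For $\zeta>0$, with $[y]_+=\max\{y,0\}$, define

$$
U_t=\min_k\frac{Ph_{k,t}^2}{N_0\gamma_{k,t}^2},\qquad
x_t(\zeta)=\min\Bigg\{U_t,\ \bigg[\sqrt{\frac{a_t}{2\zeta\gamma_t^2}}-\beta\bigg]_+\Bigg\}. \tag{4}
$$

**Theorem 2 (Closed-form Solution to P1 and P2).** *For either problem, the following hold.*

- *(i) If $\sum_t2\gamma_t^2U_t\le R$, the unique optimal schedule is $c_t^*=\sqrt{N_0U_t}$, $\sigma_{k,t}^*=0$.*
- *(ii) Otherwise, the equation*
$$
\sum_t2\gamma_t^2x_t(\zeta)=R \tag{5}
$$
*has a root $\zeta^*>0$, which can be found by bisection. A feasible schedule is optimal if and only if $x_t=x_t(\zeta^*)$ for all $t$, and there are infinitely many such schedules. Among them,*
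$$
c_t^*=\sqrt{N_0\,x_t(\zeta^*)},\qquad\sigma_{k,t}^*=0 \tag{6}
$$
*minimizes every transmit power $P_{k,t}$ simultaneously. It is the only one that does so, apart from the immaterial values of $\sigma_{k,t}$ in silent rounds.*

*Proof.* See Appendix B. ∎

**Remark 2 (The printed formulas).** For (P1), equation (6) reads

$$
c_t^*=\min\Bigg\{\frac{A^{-t/4}N_0^{1/2}}{(2\zeta^*)^{1/4}\gamma_t^{1/2}},\ \min_k\frac{P^{1/2}h_{k,t}}{\gamma_{k,t}}\Bigg\}.
$$

This is the schedule of [1, Thm. 3], and (5) is its budget equation. For (P2), factoring a difference of squares gives

$$
\frac{2(\tilde A^{-t}B_2^2-2\zeta)}{(B_1+B_2)\big(4\zeta+\sqrt{8\tilde A^{-t}B_2^2\zeta}\big)}
=\sqrt{\frac{a_t}{2\zeta}}-\beta .
$$

The left side is the squared adaptive term of [1, Thm. 4], divided by $N_0$. So (6) is the printed schedule whenever the latter is real.

**Remark 3 (Corrections).** Theorem 2 departs from the printed statements in three places.

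1. The test in (i) replaces [1, eqs. (28), (33)]. It says exactly that the full-power schedule is feasible, so no weaker test can be correct (Section VI-B).
2. The positive part in (4) is missing from [1, Thm. 4] (Section VI-C).
3. The budget equation of [1, Thm. 4] has $N_0U_t$ in place of $U_t$. The factor $1/N_0$ is needed for that equation to express (C1).

Theorem 2 finds all optimal schedules for all parameters. It therefore contains the printed conclusions about (P1) and (P2) in every instance where they are true.

## VI. Examples

### A. Batch Noise and Channel Noise Add

Let $d=1$ and use the sample loss $(w-u)^2/2$, with $u$ uniform on $\{\pm\sqrt S\}$ and batches drawn with replacement. Central differences are exact, and $L=M=r=O_r=1$. Starting from the minimizer $w_0=0$, equation (2) gives

$$
\mathbb EG_1=\tfrac{\eta^2}{2}\big(3S/b+\nu_1\big).
$$

The printed bound is $\frac{\eta^2}{2}\nu_1S/b$, which is violated for every $\eta>0$ whenever $S/b\le1$. The bound (3) is within a factor of two of the exact value.

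### B. The Full-Power Test

Take $T=1$, $K=2$, $R=3/2$ and $P=N_0=h_{k,1}=\gamma_{k,1}=1$. Both printed tests compare $2P/(KN_0)=1$ with $R$, and so prescribe $c_1=1$ and $\sigma_{k,1}=0$. This schedule spends a budget of $2$ and violates (C1).

### C. Silent Rounds

In (P2), take $K=1$, $T=2$, $\tilde A=1/4$, $N_0=1$ and $P$ large. Without the positive part, (4) and (5) give

$$
x_1=\frac{R-2\beta}{6},\qquad x_2=\frac{R+\beta}{3}.
$$

For $R=\beta$, the printed gain $c_1$ is therefore imaginary. The true optimum is $(x_1,x_2)=(0,\beta/2)$.

This example also shows why [1, Thm. 4] must be read as a statement about the upper bound in (P2). The exact sign-error probability is $e(x)=e_0+(1-2e_0)\Phi(-\sqrt x)$, where $\Phi$ is the standard normal distribution function. As $R\downarrow2\beta$, the derivative of $e^2$ tends to $-\infty$ at $x_1$ and stays bounded at $x_2$. For $R$ slightly above $2\beta$, moving some budget to the first round thus lowers the exact objective.

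## VII. Concluding Remarks

In terms of precision, the analog and sign power control problems of [1] are one water-filling problem with two different offsets $\beta$. Artificial noise is unnecessary because a smaller gain achieves the same precision with less power. The zero offset keeps every analog round active, while the positive offset can make sign rounds silent.

## Appendix

### A. Proof of Theorem 1

Let $\Pi$ be an orthogonal projection and $y\sim\mathcal N(0,\Pi)$. Gaussian integration by parts states that $\mathbb E[y^\top V(y)]=\mathbb E\operatorname{tr}(\Pi\,DV(y))$ for every differentiable Lipschitz map $V:\mathbb R^d\to\mathbb R^d$. Assumption 3 gives $\operatorname{tr}(\Pi\nabla^2F(w))\le\operatorname{tr}H_w\le Lr$ at every $w$. Hence, for fixed $w'$ and $s\ge0$,

$$
\frac{\mathrm d}{\mathrm ds}\,\mathbb EF(w'-sy)=s\,\mathbb E\operatorname{tr}\big(\Pi\nabla^2F(w'-sy)\big)\le Lrs.
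$$

Differentiation under the expectation is valid because $\nabla F$ is Lipschitz. Integrating, and using the symmetry of $y$, we obtain

$$
\mathbb EF(w'-sy)\le F(w')+\tfrac12Lrs^2\qquad\text{for all }s\in\mathbb R. \tag{7}
$$

Condition on the past and on $g=g_t$, and put $w=w_{t-1}$. Write $g=\|g\|u$ with $u$ a unit vector. Split $z_t=qu+y$, where $q\sim\mathcal N(0,1)$ and $y\sim\mathcal N(0,I-uu^\top)$ are independent. The scalar $s=\eta(\|g\|q+\xi_t)$ is independent of $y$, and $w_t=w-squ-sy$. By (7) and then smoothness,

$$
\mathbb E_yF(w_t)\le F(w-squ)+\tfrac12Lrs^2
\le F(w)-sq\,u^\top\nabla F(w)+\tfrac L2s^2(q^2+r).
$$

Since $\mathbb Eq^4=3$, we have

$$
\mathbb E[sq]=\eta\|g\|,\qquad
\mathbb E[s^2(q^2+r)]=\eta^2\big((r+3)\|g\|^2+(r+1)\nu_t\big).
$$

Averaging also over $g$ gives

$$
\mathbb E[G_t\mid\text{past}]\le G_{t-1}-\eta\Big(1-\frac{L\eta(r+3)}2\Big)\|\nabla F(w)\|^2
+\frac{L\eta^2}2\Big((r+3)\frac Sb+(r+1)\nu_t\Big).
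$$

By the step size condition and Assumption 2, the first two terms on the right sum to at most $AG_{t-1}$. Since $A>0$, iterating proves (3). ∎

### B. Proof of Theorem 2

**Step 1: Reduce to the precisions.** Every feasible schedule satisfies

$$
N_0x_t\le c_t^2\le N_0U_t. \tag{8}
$$

The first inequality comes from (1), with equality exactly when $c_t\sigma_{k,t}=0$ for all $k$. The second comes from (C2). Conversely, any $x\in\prod_t[0,U_t]$ that satisfies (C1) is realized by the feasible schedule $c_t=\sqrt{N_0x_t}$, $\sigma_{k,t}=0$.

Up to a positive factor and an additive constant, both objectives equal

$$
J(x)=\sum_t\frac{a_t}{x_t+\beta}.
$$

This is immediate for (P1). For (P2) it follows from

$$
\frac{B_1+v_t}{B_1+B_2+v_t}=\beta B_1+\frac{\beta^2B_2}{x_t+\beta}.
$$

It remains to minimize $J$ on the box $\prod_t[0,U_t]$ subject to (C1).

**Step 2: Minimize round by round.** The function $J$ is a sum of strictly decreasing terms. In case (i), the corner $x=(U_t)_t$ is feasible and is therefore the only minimizer. Both inequalities in (8) are then equalities, which proves (i).

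In case (ii), the left side of (5) is continuous and nonincreasing in $\zeta$. It tends to $\sum_t2\gamma_t^2U_t>R$ as $\zeta\to0$, and to $0$ as $\zeta\to\infty$. So a root $\zeta^*$ exists, and bisection applies. Put $x_t^*=x_t(\zeta^*)$ and

$$
\phi_t(y)=\frac{a_t}{y+\beta}+2\zeta^*\gamma_t^2\,y .
$$

On $y>-\beta$, the derivative $\phi_t'(y)=2\zeta^*\gamma_t^2-a_t/(y+\beta)^2$ is negative before the point $\sqrt{a_t/(2\zeta^*\gamma_t^2)}-\beta$ and positive after it. Thus $x_t^*$ is the unique minimizer of $\phi_t$ on $[0,U_t]$. For any feasible $x\ne x^*$, summing over $t$ and using (5) and (C1) gives

$$
J(x)-J(x^*)>\zeta^*\Big(R-\sum_t2\gamma_t^2x_t\Big)\ge0 .
$$

The optimal schedules are therefore exactly the feasible ones with precision $x^*$.

**Step 3: Read off the schedules.** By (8), every optimal schedule satisfies

$$
P_{k,t}\ge \frac{c_t^2\gamma_{k,t}^2}{h_{k,t}^2}\ge\frac{N_0x_t^*\gamma_{k,t}^2}{h_{k,t}^2}.
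$$

The schedule (6) attains all these bounds. Attaining them forces $c_t=c_t^*$ and $c_t\sigma_{k,t}=0$, which proves the minimum-power claim.

Finally, $x_t^*<U_t$ for some $t$, because $\sum_t2\gamma_t^2U_t>R$. In that round, modify (6) by setting $\sigma_{1,t}=\tau$ and $c_t^2=N_0x_t^*/(1-\tau^2x_t^*)$. By (1), the precision is unchanged. Constraint (C2) is strict in that round at $\tau=0$, so it still holds for all small $\tau>0$. This gives infinitely many optimal schedules. ∎
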